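# Error regions in quantum state tomography: #P-completeness for spheres and the cost of accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positivity of density matrices makes tomographic error regions smaller, but also harder to compute. Suess, Rudnicki, Maciel and Gross proved NP-hardness for Gaussian models, using anisotropic ellipsoids, an instance-dependent credibility level and exponential precision. We determine the exact complexity of their problem and bound the cost of approximating it. The radius of the optimal Bayesian region is #P-complete at every fixed credibility level, already for isotropic Gaussians. In the frequentist setting, the volume of a truncated confidence ellipsoid is #P-complete already for balls. For general covariances, the cost of accuracy $\delta$ grows essentially no faster than $\delta^{-2}$, while the strong exponential time hypothesis excludes every exponent below 1. A similar lower bound holds for regions of arbitrary shape whose volume is within a factor $1+\delta$ of the optimum.

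## 1. Introduction

An estimate of a quantum state should come with an error region. For Gaussian data the standard regions are ellipsoids, which are easy to handle. In quantum state tomography (QST), however, the unknown matrix is positive semidefinite, and the natural region is the intersection of an ellipsoid with the state space.

Suess, Rudnicki, Maciel and Gross [1] showed that this intersection has a computational price. It is NP-hard to decide whether a confidence ellipsoid contains a non-positive matrix. It is also NP-hard to compute the radius of the minimal volume credible region (MVCR) of a truncated Gaussian. Their work leaves three questions open. How hard are these problems exactly? Are optimal regions still hard for isotropic noise and an ordinary credibility level such as 95%? How much does it help to give up a little optimality?

We show that the MVCR radius is #P-complete, and that it stays so for isotropic Gaussians at any fixed level. Balls are precisely the tractable example of [1], where one eigenvalue decides whether truncation occurs. Measuring the truncation nevertheless turns out to be as hard as computing a permanent. We also prove a conditional lower bound that is a power of the inverse accuracy. Thus the trade-off between optimality and efficiency sets in long before exponential precision.

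The remainder of this section fixes notation and reviews earlier work. Section 2 treats orthodox regions and Section 3 Bayesian ones. Complete proofs are in the appendices.

### 1.1 Error regions and positivity

Let $\mathcal S$ be the affine space of Hermitian $d\times d$ matrices of unit trace, $N=d^2-1$ its dimension, and $\mathcal S^+\subset\mathcal S$ the set of states. Norms and volumes refer to the Hilbert–Schmidt inner product. An instance consists of a centre $\theta\in\mathcal S$ and a positive definite operator $\Sigma$ on the traceless Hermitian matrices. Both are given by rational numbers in a fixed rational basis, with total bit length $L$. We write
$$R(\varrho)^2=\langle\varrho-\theta,\Sigma^{-1}(\varrho-\theta)\rangle,\qquad \mathcal E(r)=\{\varrho\in\mathcal S: R(\varrho)\le r\}.$$
The instance is *spherical* if $\Sigma$ is a multiple of the identity.

Accuracies $\delta\in(0,1/2]$ are written in binary. A numerical problem is called *#P-complete* if it is equivalent to #P under polynomial-time Turing reductions. SETH denotes the randomized strong exponential time hypothesis [2]: for every $c<1$ there is a $w$ such that satisfiability of $w$-CNF formulas in $n$ variables has no bounded-error algorithm with running time $O(2^{cn})$. We only need the weaker version for counting solutions.

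### 1.2 State of the art

To our knowledge, the NP-hardness results of [1] are the strongest lower bounds stated for these regions. Meiburg [3] proved NP-hardness of approximate Bayesian estimation for priors on pure states, whose support is not convex. Sampling methods for credible regions are developed in [4, 5], and [1] already suggests sampling from convex bodies. Our upper bounds are a routine application of that idea.

Dyer and Frieze [6] proved that the volume of a polytope is #P-hard, and Ando and Kijima [7] did the same for an intersection of two cross-polytopes. The idea of reading a count off the break points of a volume function comes from [6]. In our setting the convex body is fixed and curved, and only the centre and radius of a ball can be chosen.

Cornelissen, Apers and Gribling [8] determined the accuracy dependence of volume estimation in fixed dimension for bodies given by a membership oracle. We borrow their device of storing information in disjoint spherical caps. An oracle bound does not apply to explicit input, so we have to control exponentially many cells with a much shorter description.

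Bläser, Dutta and Jindal [9] proved that nonnegativity of biquadratic forms is complete for the universal theory of the reals. Proposition 1 below is a short consequence of their theorem.

## 2. Orthodox Confidence Regions

### 2.1 Truncated ellipsoids

For Gaussian data and tomographically complete measurements, linear inversion gives a confidence ellipsoid $\mathcal E(1)$. Passing to $\mathcal E(1)\cap\mathcal S^+$ preserves the coverage [1]. If an orthonormal operator basis is measured with equal variances, the ellipsoid is a ball. The gain from positivity is expressed by the following problem.

**Problem 1.** Given $\theta,\Sigma,\delta$, compute $\operatorname{Vol}(\mathcal E(1)\cap\mathcal S^+)$ to within $\delta$.

The problem shown to be NP-hard in [1, Theorem 2] asks whether there is any gain at all.

**Problem 2.** Given $\theta,\Sigma$, decide whether $\mathcal E(1)\not\subset\mathcal S^+$.

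### 2.2 Computational intractability of truncated balls

**Theorem 1.** *Problem 1 is #P-complete. It remains so for spherical instances with a diagonal centre satisfying $\|\theta-I/d\|\le2^{-d}$.*

To see where a counting problem can hide, let a ball grow around $\theta=I/d+\epsilon\operatorname{diag}(a)$. When $\epsilon=0$, it reaches all normalized projectors of rank $d-k$ at once. A small $\epsilon$ splits this event into $\binom dk$ singularities of the volume, located according to the sums of $k$ entries of $a$. The states of larger rank contribute an analytic background. A finite difference of high order removes the background and leaves a weighted count of the subsets with a prescribed sum. In Appendix A we choose $a$ so that these subsets are the perfect matchings of a graph and have almost equal weights.

Problem 2 can also be classified. Recall that $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems reducible to the solvability of real polynomial systems.

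**Proposition 1.** *Problem 2 is $\exists\mathbb R$-complete, even if $\theta=I/d$ and the condition number of $\Sigma$ is at most $1+2^{-d}$.*

The proof is in Appendix E.

## 3. Bayesian Credibility Regions

### 3.1 MVCR for truncated Gaussians

As in [1], the posterior has density proportional to $e^{-R^2/2}$ on $\mathcal S^+$ and vanishes elsewhere. Let $F(r)$ be the posterior probability of $\mathcal E(r)$. The MVCR of credibility $\alpha$ is
$$\mathcal C^*=\mathcal E(r_\alpha^+)\cap\mathcal S^+,\qquad F(r^+_\alpha)=\alpha .$$
Throughout, $\alpha\in(0,1)$ is an arbitrary *fixed* rational number.

**Problem 3.** Given $\theta,\Sigma,\delta$, compute $r_\alpha^+$ to within $\delta$.

With $\alpha$ included in the input, this is the problem shown to be NP-hard in [1, Theorem 3].

### 3.2 Computational intractability

**Theorem 2.** *For every fixed $\alpha$, Problem 3 is #P-complete. It remains so for spherical instances with a diagonal centre satisfying $\|\theta-I/d\|\le2^{-d}$.*

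The upper bound also holds when $\alpha\in(0,1)$ is part of the input, so the version in [1] is #P-complete as well. For hardness, we tune the variance until the MVCR is a prescribed ball. The required variance inherits the singularities of the volume, multiplied by an unknown factor that cancels in a ratio. Appendix B has the details.

### 3.3 The trade-off between optimality and efficiency

One might hope to avoid the radius altogether by accepting a slightly larger region of a different shape.

**Problem 4.** Given $\theta,\Sigma,\delta$, output a region $\mathcal C\subset\mathcal S^+$ with credibility at least $\alpha$ and $\operatorname{Vol}\mathcal C\le(1+\delta)\operatorname{Vol}\mathcal C^*$. The region is described by a Boolean circuit that decides membership of a state from leading binary digits of its entries.

Standard sampling methods give the following benchmark (Appendix D).

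**Proposition 2.** *Problems 3 and 4 have bounded-error algorithms with running time $\operatorname{poly}(L,\log\delta^{-1})\,\delta^{-2}$. On a quantum computer, $\delta^{-2}$ can be replaced by $\delta^{-1}$.*

Our last theorem shows what an improvement would entail.

**Theorem 3.** *Let $c>0$. Suppose that Problem 3, restricted to $\theta=I/d$, has a bounded-error algorithm with running time $\operatorname{poly}(L)\,\delta^{-c}$. Then, for all $w\in\mathbb N$ and $\xi>0$, the fraction of satisfying assignments of a $w$-CNF formula in $n$ variables can be estimated to within any $\eta\in[2^{-n-2},1/2]$, with bounded error, in time*
$$O(2^{\xi n}\eta^{-c}).$$
*The same holds for Problem 4 with $\eta^{-2c}$ in the conclusion. Both implications hold for randomized and for quantum algorithms.*

The choice $\eta=2^{-n-2}$ gives the exact count. Hence **SETH forces $c\ge1$ for the radius and $c\ge1/2$ for regions of arbitrary shape.** The quantum exponent 1 for the radius is optimal unless there is a $c<1$ such that quantum computers count the solutions of $w$-CNF formulas in time $O(2^{cn})$ for every $w$.

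The proof in Appendix C has four steps.

1. Split the variables into a constant number of blocks, as is customary in reductions from SETH, and represent assignments to a block by caps of a ball.
2. Use a few linear inequalities to remove the products of caps that falsify a clause. Inclusion–exclusion leaves one congruent cell for each solution.
3. Realize the resulting convex bodies as sections of $\mathcal S^+$ and concentrate the posterior near them.
4. Move one face of each body until the MVCR has a preset radius. The position of that face reveals an integral over the body.

## 4. Conclusion & Outlook

Optimal error regions for Gaussian QST are exactly as hard as counting. Neither anisotropic noise nor an unusual credibility level is needed, because the shape of the state space is enough. Approximation helps, but under SETH its cost is necessarily a power of $1/\delta$.

All our lower bounds concern the worst case. Theorems 1 and 2 use exponential precision, and the covariances in Theorem 3 are badly conditioned. It remains open whether Theorem 3 holds for well-conditioned covariances, and where the classical exponent for Problem 3 lies between 1 and 2.

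## References

[1] D. Suess, Ł. Rudnicki, T. O. Maciel, D. Gross, Error regions in quantum state tomography: computational complexity caused by geometry of quantum states, arXiv:1608.00374.

[2] R. Impagliazzo, R. Paturi, On the complexity of k-SAT, J. Comput. Syst. Sci. 62, 367 (2001).

[3] A. Meiburg, Inapproximability of positive semidefinite permanents and quantum state tomography, arXiv:2111.03142.

[4] C. Ferrie, High posterior density ellipsoids of quantum states, arXiv:1310.1903.

[5] C. Oh, Y. S. Teo, H. Jeong, Efficient Bayesian credible-region certification for quantum-state tomography, arXiv:1902.02602.

[6] M. Dyer, A. Frieze, On the complexity of computing the volume of a polyhedron, SIAM J. Comput. 17, 967 (1988).

[7] E. Ando, S. Kijima, An FPTAS for the volume of a V-polytope, arXiv:1607.06173.

[8] A. Cornelissen, S. Apers, S. Gribling, How to compute the volume in low dimension?, arXiv:2503.02207.

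[9] M. Bläser, S. Dutta, G. Jindal, Problems from optimization and computational algebra equivalent to Hilbert's Nullstellensatz, arXiv:2510.19704.

[10] L. Valiant, The complexity of computing the permanent, Theor. Comput. Sci. 8, 189 (1979).

[11] K. Johansson, Universality of the local spacing distribution in certain ensembles of Hermitian Wigner matrices, Commun. Math. Phys. 215, 683 (2001).

[12] K. Życzkowski, H.-J. Sommers, Induced measures in the space of mixed quantum states, J. Phys. A 34, 7111 (2001).

[13] O. Giraud, Distribution of bipartite entanglement for random pure states, J. Phys. A 40, 2793 (2007).

[14] L. Lovász, S. Vempala, Fast algorithms for logconcave functions: sampling, rounding, integration and optimization, FOCS 2006, 57.

[15] G. Brassard, P. Høyer, M. Mosca, A. Tapp, Quantum amplitude amplification and estimation, Contemp. Math. 305, 53 (2002).

## Appendix A. Proof of Theorem 1

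The upper bound is proved in Appendix D. For hardness we count perfect matchings in a bipartite graph, which is #P-complete [10]. Let the graph have edges $1,\dots,k$ and vertices $1,\dots,2v$, none isolated. By adding disjoint edges we may assume that $k$ exceeds any given constant. Put
$$d=5k+1,\quad m=\tbinom d2,\quad g=k(d-k),\quad \mu=\tfrac2{d-k},$$
$$P=k^2+\tfrac{(d-k)^2-1}2,\qquad p=P+g .$$
Since $d-k$ is odd, $P$ and $p$ are integers.

The centre will be $\theta=I/d+\epsilon\operatorname{diag}(a)$, with $\epsilon$ chosen last. In Appendices A and B, $O_e(X)$ denotes a quantity of modulus at most $2^{\operatorname{poly}(k)}X$ for all $0<\epsilon\le2^{-\operatorname{poly}(k)}$. These polynomials depend neither on the graph nor on $\epsilon$.

For $S\subset[d]$ with $|S|=k$, define
$$a(S)=\sum_{i\in S}a_i,\qquad c_S=\prod_{i\in S,\,j\notin S}\frac1{a_j-a_i},\qquad W(b)=\sum_{|S|=k,\ a(S)=b}c_S .$$

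**Lemma 1.** *In polynomial time one can find $a\in\mathbb Q^d$ and $b_0,b_1\in\mathbb Q$ with the following properties. The $a_i$ sum to zero and differ from each other by nonzero integers. All $a(S)-b_0$ and $a(S)-b_1$ with $|S|=k$ are integers. Finally, $1/W(b_0)=O_e(1)$, and $|W(b_1)/W(b_0)|$ is within $1/4$ of the number of perfect matchings.*

*Proof.* Give edge $e$ the weight $w_e=\sum_{u\in e}(k+1)^u$, and let $T=\sum_{u=1}^{2v}(k+1)^u$. No carries occur in base $k+1$, so a set of edges has weight $T$ exactly when it is a perfect matching. With $\Lambda=4^kd^2T$, set
$$a_e=\Lambda3^e,\quad a_{k+e}=\Lambda3^e+w_e\quad(e\le k),\qquad a_i=\Lambda3^i\quad(i>2k),$$
and $b_0=\Lambda\sum_{e\le k}3^e$, $b_1=b_0+T$. Call the exponent of 3 the *level* of an index.

Each level has at most two indices, and $\Lambda>(k+1)T$. By uniqueness of ternary expansions, a set with sum $b_0$ or $b_1$ contains exactly one of $e,k+e$ for each $e\le k$, and nothing else. Thus $S_0=[k]$ is the only set with sum $b_0$, and the sets with sum $b_1$ correspond to perfect matchings.

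For such a set $S$, the pairs of equal level contribute $(-1)^v\prod_e w_e^{-1}$ to $c_S$, compared with $\prod_ew_e^{-1}$ for $S_0$. A pair of levels $l\ne l'$ contributes $[\Lambda(3^{l'}-3^l)]^{-1}(1+O(T/\Lambda))$, and the same pairs of levels occur for $S$ and $S_0$. Hence $c_S/c_{S_0}=(-1)^v(1+O(4^{-k}))$. There are at most $2^k$ matchings, which gives the claim on the ratio. Also $1/c_{S_0}=O_e(1)$.

Finally, subtract the mean of the $a_i$ from each $a_i$, and $k$ times the mean from $b_0$ and $b_1$. ∎

Let $V(t)=\operatorname{Vol}\{\varrho\in\mathcal S^+:\|\varrho-\theta\|^2\le t\}$, and identify $\theta$ with its diagonal. Write $\Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$ and $x_+=\max(x,0)$. For $S\subsetneq[d]$ put
$$\mathcal K_S=\Big\{\lambda\in\mathbb R^d:\sum_i\lambda_i=1,\ \lambda_i<0\text{ for }i\in S\Big\},$$
$$J_S(t)=\frac{\pi^m}{m!}\int_{\mathcal K_S}\Delta(\lambda)\,(t-|\lambda-\theta|^2)_+^m\,d\lambda .$$

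**Lemma 2.** *We have*
$$V(t)=\sum_{S\subsetneq[d]}(-1)^{|S|}\frac{J_S(t)}{\Delta(\theta)}.\tag{1}$$
*For $|S|=k$,*
$$\frac{J_S(t)}{\Delta(\theta)}=\frac{\pi^gc_S}{g!\,\epsilon^g}\int\prod_{i,j}(y_j-x_i)\,\big(t-\|X\oplus Y-\theta\|^2\big)_+^g .\tag{2}$$
*The last integral runs over Hermitian blocks $X$ on $S$ and $Y$ on its complement, with $X$ negative definite and $\operatorname{tr}X+\operatorname{tr}Y=1$. Their eigenvalues are $x_i$ and $y_j$.*

*Proof.* We use the eigenvalue density of a shifted Gaussian unitary ensemble, a standard consequence of the Harish-Chandra–Itzykson–Zuber formula [11]. For a diagonal $n\times n$ matrix $\vartheta$ with distinct entries, $\beta>0$, and a symmetric function $f$ of the eigenvalues, it gives
$$\int f\,e^{-\beta\|X-\vartheta\|^2}dX=\Big(\frac\pi\beta\Big)^{\binom n2}\int_{\mathbb R^n}f(\lambda)\frac{\Delta(\lambda)}{\Delta(\vartheta)}e^{-\beta|\lambda-\vartheta|^2}d\lambda.\tag{3}$$
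The identity may be applied to several diagonal blocks in turn. It also survives fixing the total trace: restrict to a thin slab, and note that the gradient of the trace has the same norm on both sides.

The transform $\phi\mapsto\beta\int_0^\infty e^{-\beta t}\phi(t)\,dt$ sends $(t-u)_+^j/j!$ to $\beta^{-j}e^{-\beta u}$, and it sends $V$ to $\int_{\mathcal S^+}e^{-\beta\|\varrho-\theta\|^2}d\varrho$. Apply (3) and expand the indicator of the simplex as $\prod_i(1-\mathbf 1[\lambda_i<0])$. This shows that the two sides of (1) have the same transform.

For (2), use the factorization
$$\frac{\Delta(\lambda)}{\Delta(\theta)}=\frac{\Delta(\lambda_S)}{\Delta(\theta_S)}\,\frac{\Delta(\lambda_{S^c})}{\Delta(\theta_{S^c})}\,\frac{c_S}{\epsilon^g}\prod_{i\in S,\,j\notin S}(\lambda_j-\lambda_i)$$
and apply (3) to each block. Since $m=\binom k2+\binom{d-k}2+g$, the transforms agree again. Uniqueness of the Laplace transform finishes the proof. ∎

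The point of $\overline{\mathcal K_S}$ closest to $(1/d,\dots,1/d)$ is the uniform distribution $\lambda^S$ on the complement of $S$. Its squared distance is $\tau_{|S|}$, where $\tau_j=\frac1{d-j}-\frac1d$. Note that $\tau_{j+1}-\tau_j\ge d^{-2}$. Set
$$t_0=\tau_k,\qquad t_1=(\sqrt{t_0}-\epsilon|a|)^2=t_0+O_e(\epsilon).$$

**Lemma 3.** *There is an $\epsilon_0>0$, independent of $\epsilon$ and with $1/\epsilon_0=O_e(1)$, such that $V=A+B$ on $(t_0-\epsilon_0,t_0+\epsilon_0)$, where:*

1. *$A$ is real and extends to a holomorphic function of size $O_e(1)$ on the disc $|t-t_0|<\epsilon_0$.*
2. *$B(t)=0$ for $t\le t_1$. For real $y=O_e(1)$,*
$$B(t_0+\epsilon\mu y)=(-1)^k\epsilon^P\Big[C\sum_{|S|=k}c_S\,(y-a(S))_+^p+O_e(\sqrt\epsilon)\Big].\tag{4}$$

*Here $C>0$ depends only on $k$, and both $C$ and $1/C$ are $O_e(1)$.*

*Proof.* For small $\epsilon_0$ and $\epsilon$, the terms of (1) with $|S|>k$ vanish. Let $A$ collect the terms with $|S|<k$, and $B$ those with $|S|=k$.

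For $|S|<k$, use polar coordinates $\lambda=\lambda^S+s\omega$ in the cone $\mathcal K_S$. The range of $\omega$ does not depend on $t$ or $\epsilon$. With $u=t-\sum_i(\lambda^S_i-\theta_i)^2>0$ and $\ell=\sum_i(\lambda_i^S-\theta_i)\omega_i$, we get
$$J_S=\frac{\pi^m}{m!}\int d\omega\int_0^{-\ell+\sqrt{\ell^2+u}}\Delta(\lambda^S+s\omega)\,(u-2\ell s-s^2)^m s^{d-2}\,ds .$$
At $(t,\epsilon)=(t_0,0)$ we have $\ell^2+u\ge d^{-2}$. So the real part of $\ell^2+u$ stays positive on a complex bidisc $|t-t_0|,|\epsilon|\le\epsilon_0$ with $1/\epsilon_0=O_e(1)$. On this bidisc,
$$\Psi(t,\epsilon)=\sum_{|S|<k}(-1)^{|S|}J_S$$
is holomorphic and bounded by $2^{\operatorname{poly}(k)}$.

For fixed real $t<t_0$ and sufficiently small $\epsilon>0$, equation (1) reads $\Psi=\epsilon^m\Delta(a)V(t)$, and $V$ is bounded. Thus the Taylor coefficients of $\Psi$ in $\epsilon$ of order below $m$ vanish for these $t$. By the identity theorem they vanish for all $t$. The maximum principle and $|\Delta(a)|\ge1$ now show that $A=\Psi/(\epsilon^m\Delta(a))=O_e(1)$.

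Next let $|S|=k$. By the triangle inequality, $J_S(t)=0$ for $t\le t_1$. In (2), substitute
$$X=-\epsilon U,\qquad Y=\frac{1+\epsilon\operatorname{tr}U}{d-k}\,I+\sqrt\epsilon\,Z,$$
with $U$ positive definite and $Z$ traceless. The Jacobian is $\epsilon^P\sqrt{d/(d-k)}$. Since
$$\|X\oplus Y-I/d\|^2\ge t_0+\epsilon(\mu\operatorname{tr}U+\|Z\|^2),$$
both $U$ and $Z$ are $O_e(1)$ on the support of the integrand. For such $U,Z$ and $t=t_0+\epsilon\mu y$, using $\sum_ia_i=0$,
$$t-\|X\oplus Y-\theta\|^2=\epsilon\big[\mu(y-a(S)-\operatorname{tr}U)-\|Z\|^2+O_e(\sqrt\epsilon)\big],$$
$$\prod_{i,j}(y_j-x_i)=(d-k)^{-g}+O_e(\sqrt\epsilon).$$
By scaling,
$$\int\big(\mu(x-\operatorname{tr}U)-\|Z\|^2\big)_+^g\,dU\,dZ=C'x_+^{p}.$$
For $x=1$ the support is contained in a ball of radius $O(1)$, and the bracket is at least $1/\operatorname{poly}(k)$ on a ball of radius $1/\operatorname{poly}(k)$. Hence $C'$ and $1/C'$ are $O_e(1)$. Summing over the at most $2^d$ sets $S$ gives (4). ∎

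*Proof of Theorem 1.* Put $Q=p+1$. For $b\in\{b_0,b_1\}$ define the finite difference
$$D_bf=\sum_{j=0}^Q(-1)^j\binom Qj f\Big(t_0+\epsilon\mu\Big(b+\frac{1-j}Q\Big)\Big).$$
If $f$ is holomorphic and $O_e(1)$ on a disc of radius $1/O_e(1)$ around $t_0$, Cauchy's estimate gives
$$D_bf=O_e(\epsilon^Q)=O_e(\epsilon^{P+1}).\tag{5}$$

Now apply $D_b$ to (4). All nodes $y$ lie in $(b-1,b+1)$. A set with $a(S)\ge b+1$ contributes nothing. A set with $a(S)\le b-1$ contributes a polynomial of degree $p<Q$, which $D_b$ annihilates. A set with $a(S)=b$ contributes only at $j=0$. Therefore
$$D_bB=(-1)^k\epsilon^P\big[CQ^{-p}W(b)+O_e(\sqrt\epsilon)\big].\tag{6}$$
By (5) the same formula holds for $D_bV$, and so
$$\frac{D_{b_1}V}{D_{b_0}V}=\frac{W(b_1)}{W(b_0)}+O_e(\sqrt\epsilon).$$
Choose $\epsilon=2^{-\operatorname{poly}(k)}$ so that the error is below $1/10$ and $\epsilon|a|\le2^{-d}$. Each value $V(t)$ is an instance of Problem 1 with $\Sigma=t\cdot\mathrm{id}$. With $2(Q+1)$ such values, each to accuracy $\epsilon^{P+1}$, Lemma 1 lets us recover the number of matchings by rounding. ∎

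## Appendix B. Proof of Theorem 2

The upper bound is again in Appendix D. We keep the notation of Appendix A and consider real $t=t_0+O_e(\epsilon)$. For $\Sigma=(2\beta)^{-1}\mathrm{id}$, the MVCR is a truncated ball of squared radius $t_\beta=(r_\alpha^+)^2/(2\beta)$. With $x(\varrho)=t-\|\varrho-\theta\|^2$, define
$$G(\beta,t)=\int_{\mathcal S^+}\big(\mathbf 1[x\ge0]-\alpha\big)\,e^{\beta x}\,d\varrho .$$
For $\beta>0$, the sign of $G(\beta,t)$ is that of $t-t_\beta$.

**Lemma 4.** *For $\beta\ge-1$ we have $\partial_\beta G\ge1/O_e(1)$. The function $G(\cdot,t)$ has a unique zero $\beta(t)$, which lies in $(0,\beta_1)$ for some $\beta_1=\operatorname{poly}(k)$. For rational $t$, an oracle for Problem 3 lets us compute $\beta(t)$ to polynomially many digits in polynomial time.*

*Proof.* The integrand $(\mathbf 1[x\ge0]-\alpha)xe^{\beta x}$ of $\partial_\beta G$ is nonnegative. The ball of radius $1/(2d)$ around $\theta$ lies in $\mathcal S^+$ and has volume $1/O_e(1)$. On it, $1/(2d^2)\le x\le1$. This proves the derivative bound. It also gives $G(\beta_1,t)>0$ for some polynomial $\beta_1$, because the negative part of $G$ is at most $\operatorname{Vol}\mathcal S^+$ when $\beta\ge0$.

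For a uniformly random state, $\operatorname{tr}\varrho^2$ has mean $2d/(d^2+1)$ and variance
$$\frac{2(d^2-1)^2}{(d^2+1)^2(d^2+2)(d^2+3)}\le\frac2{d^4}$$
[12, 13]. By Chebyshev's inequality, $\|\varrho-I/d\|^2\le1/(4d)$ has probability at most $32/d^2<\alpha$. Since $t_0=k/(d(4k+1))$ lies below $1/(4d)$ by an inverse polynomial, $G(0,t)<0$.

Now bisect $[0,\beta_1]$, computing $t_\beta$ to a tolerance $\zeta$ at each midpoint. Either we learn the sign of $G(\beta,t)$, or $|t-t_\beta|\le2\zeta$. The function $G$ is $O_e(1)$-Lipschitz in $t$, since increments of $V$ are bounded by those of the volume of a full ball. So in the second case $G(\beta,t)=O_e(\zeta)$, hence $\beta-\beta(t)=O_e(\zeta)$, and we may stop. ∎

**Lemma 5.** *There are a number $\Gamma>0$ with $\Gamma^{\pm1}=O_e(1)$, and a function $\tilde\beta$ that is holomorphic and $O_e(1)$ on a disc of radius $1/O_e(1)$ around $t_0$, such that*
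$$\beta(t)=\tilde\beta(t)-B(t)/\Gamma+O_e(\epsilon^{P+1}).$$

*Proof.* Integration by parts gives
$$G(\beta,t)=V(t)+\beta\int_0^te^{\beta(t-s)}V(s)\,ds-\alpha e^{\beta t}\int_{\mathcal S^+}e^{-\beta\|\varrho-\theta\|^2}d\varrho .$$
Split the middle integral at $t_1$. Define $\tilde G$ by replacing $V$ with $A$ in the first term and in the integral from $t_1$ to $t$. By Lemma 3, $\tilde G$ is holomorphic and $O_e(1)$ for $|t-t_0|<\epsilon_0$ and $|\beta|<\beta_1+1$. Moreover $\tilde G(\cdot,t_1)=G(\cdot,t_1)$, and for real $t=t_0+O_e(\epsilon)$,
$$G-\tilde G=B(t)+\beta\int_{t_1}^te^{\beta(t-s)}B(s)\,ds=B(t)+O_e(\epsilon^{P+1}).\tag{7}$$

Put $\beta_*=\beta(t_1)$ and $\Gamma=\partial_\beta G(\beta_*,t_1)$. Lemma 4 gives $\Gamma^{\pm1}=O_e(1)$. By Cauchy's estimates there are radii $r_1,r_2<1$, both at least $1/O_e(1)$, such that
$$|\tilde G(\beta,t)-\Gamma(\beta-\beta_*)|<\Gamma r_1\qquad\text{for }|\beta-\beta_*|=r_1,\ |t-t_1|\le r_2 .$$
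By Rouché's theorem, $\tilde G(\cdot,t)$ has exactly one zero $\tilde\beta(t)$ inside this circle. It is holomorphic in $t$, and it is real for real $t$ by uniqueness.

For $t=t_0+O_e(\epsilon)$ we have $\tilde\beta(t)=\beta_*+O_e(\epsilon)$. The mean value theorem and (7) give
$$\tilde\beta(t)-\beta(t)=\frac{B(t)+O_e(\epsilon^{P+1})}{\partial_\beta G(\beta',t)}$$
for some $\beta'$ between $\tilde\beta(t)$ and $\beta(t)$. The right side is $O_e(\epsilon^P)$, so $\beta'=\beta_*+O_e(\epsilon)$. The integrand of $\partial_\beta G$ is $O_e(1)$-Lipschitz in $(\beta,x)$. Hence the denominator equals $\Gamma+O_e(\epsilon)$, which proves the claim. ∎

*Proof of Theorem 2.* Lemma 5, together with (5) and (6), yields
$$D_b\beta=(-1)^{k+1}\Gamma^{-1}\epsilon^P\big[CQ^{-p}W(b)+O_e(\sqrt\epsilon)\big].$$
The number $\Gamma$ is the same for $b_0$ and $b_1$. Thus $D_{b_1}\beta/D_{b_0}\beta=W(b_1)/W(b_0)+O_e(\sqrt\epsilon)$. Lemma 4 computes the required values of $\beta(t)$ to accuracy $\epsilon^{P+1}$, and we conclude as in Appendix A. ∎

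## Appendix C. Proof of Theorem 3

We start with fresh notation. Fix $w$ and a large constant $k\ge w$, and put $D=2k+2$. Implied constants may depend on $\alpha,w,k$, and $o(1)$ refers to $n\to\infty$. The *exponents* in bounds written $\operatorname{poly}(d)$ will not depend on $w$ or $k$.

After adding dummy variables, $kD$ divides $n$. Put
$$\ell=2^{n/(kD)},\qquad M=\ell^D=2^{n/k},\qquad h=\frac1{4w(D+1)^2\ell^2}.$$
The map $y\mapsto(2y,1-|y|^2)/(1+|y|^2)$ sends the grid $\{0,1/\ell,\dots,1-1/\ell\}^D$ to a set $\mathcal V$ of $M$ rational unit vectors in $\mathbb R^{D+1}$. Distinct vectors satisfy
$$|v-v'|^2=\frac{4|y-y'|^2}{(1+|y|^2)(1+|y'|^2)}\ge16wh .$$
Consequently, for $|x|\le1$ and distinct $v,v'\in\mathcal V$,
$$\langle v,x\rangle>1-h\quad\Longrightarrow\quad\langle v',x\rangle\le1-wh.\tag{8}$$
Otherwise $x$ would be within $\sqrt{2wh}$ of both vectors.

Split the variables into $k$ equal blocks, and identify the assignments to a block with $\mathcal V$. Let $z=(x_1,\dots,x_k,s)\in\mathbb R^{n_0}$, where $n_0=k(D+1)+1$. For $\lambda\in[1,3]$ define
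$$\Pi_\lambda=\{z: |x_j|\le1\text{ for all }j,\ -1\le s\le\lambda\}.$$
The *cut* of a partial assignment $(v_j)_{j\in J}$ with $1\le|J|\le w$ is the inequality
$$\frac1{|J|}\sum_{j\in J}\langle v_j,x_j\rangle\le2-h+s .$$
For $S\subset[k]$, let $K_{S,\lambda}$ be the subset of $\Pi_\lambda$ defined by two families of cuts:

- for each clause, the cuts of all falsifying assignments to the blocks that it touches;
- for each $j\in S$, all $M$ cuts with $J=\{j\}$.

No cut affects the part of $\Pi_\lambda$ where $s\ge-1+h$. In particular, $K_{S,\lambda}$ contains the ball $|z|\le1-h$.

**Lemma 6.** *For $\mathbf v\in\mathcal V^k$, let $Q_{\mathbf v}=\{z\in\Pi_1:\langle v_j,x_j\rangle>2-h+s\text{ for all }j\}$. Then*
$$\sum_{S\subset[k]}(-1)^{|S|}\mathbf 1_{K_{S,1}}=\sum_{\mathbf v\text{ satisfying}}\mathbf 1_{Q_{\mathbf v}}.$$
*The cells $Q_{\mathbf v}$ are images of each other under orthogonal maps. They have volume $\Omega(2^{-n}/M)$, and $|z|^2=k+1-o(1)$ on them.*

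*Proof.* The alternating sum is the indicator of the points of $K_{\emptyset,1}$ that violate a single-block cut in every block. These points form $K_{\emptyset,1}\cap\bigcup_{\mathbf v}Q_{\mathbf v}$, and the cells are disjoint by (8).

A clause cut whose partial assignment agrees with $\mathbf v$ removes all of $Q_{\mathbf v}$. If the assignment disagrees in some block, (8) bounds the left side of the cut by $1-wh/|J|\le1-h$, so the cut removes nothing from $Q_{\mathbf v}$. This proves the identity.

Rotating the blocks separately maps any cell to any other. For $s\le-1+h/2$, each $x_j$ ranges over a cap of height at least $h/2$, which has volume $\Omega(h^{1+D/2})$. So a cell has volume $\Omega(h^{k+1}h^{kD/2})=\Omega(M^{-1}2^{-n})$. Finally, all $|x_j|$ and $|s|$ lie in $[1-h,1]$ on a cell. ∎

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{n_0}$. Let $\Phi$ be the $\chi^2$ distribution function with $N'=d^2-1-n_0$ degrees of freedom, where $d$ is chosen in the next lemma. Define
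$$H_S(\lambda,t)=\int_{K_{S,\lambda}}\big(\Phi(t-|z|^2)-\alpha\big)\,d\gamma(z).$$

**Lemma 7.** *There is a dimension $d$, with $M\le d=O(n^wM^w)$ and $N'$ even, such that the following holds for both the given formula and the empty formula. For each $S$ and each $\lambda$ with $O(n)$ bits, one can construct in time $\operatorname{poly}(d)$ an instance with $\theta=I/d$ whose posterior satisfies, uniformly in $t$,*
$$\mathbb P(R^2\le t)-\alpha=\frac{H_S(\lambda,t)}{\gamma(K_{S,\lambda})}+O(2^{-d/2}).\tag{9}$$

*Proof.* Write each of the $O(n^wM^w)$ linear constraints of $K=K_{S,\lambda}$ as $1+f(z)\ge0$ with $f$ linear. Then $|f|\le4$ on $\Pi_3$. Write $|x_j|\le1$ as
$$I+\begin{pmatrix}0&x_j^T\\x_j&0\end{pmatrix}\ge0 .$$
The direct sum of these conditions has the form $I+A_0(z)\ge0$. Append to $A_0(z)$ a further $q$ diagonal entries equal to $-\operatorname{tr}A_0(z)/q$. If $q$ is at least four times the number of linear constraints, the new conditions are redundant.

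We obtain an injective linear map $A$ into the traceless matrices with $K=\{z:I+A(z)\ge0\}$. The freedom in $q$ allows a common size $d$ of the required parity.

Let $\nu=2^{-d}$, and take for $\Sigma$ the covariance of
$$\varrho=\frac{I+A(z)+\nu Y}d .$$
Here $z\sim\gamma$, and $Y$ is an independent standard Gaussian in the space of traceless Hermitian matrices orthogonal to the range of $A$. This covariance is rational and positive definite, has $\operatorname{poly}(d)$ bits, and gives $R^2=|z|^2+\|Y\|^2$.

Except with probability $N\nu$, we have $\|\nu Y\|\le\sqrt\nu$. In that case $\varrho\ge0$ holds for $z\in(1-\sqrt\nu)K$ and fails for $z\notin(1+\sqrt\nu)K$. Since $K$ is bounded and has constant dimension, the events $\varrho\ge0$ and $z\in K$ differ by probability $O(\sqrt\nu)$. Together with $\gamma(K)=\Omega(1)$, this gives (9). ∎

We now choose the preset radius. The quantile $\Phi^{-1}(\alpha)$ equals $N'+O(d)$. The formula for the $\chi^2$ density shows that $\Phi'=\kappa(1+o(1))$ within any bounded distance of it, where $\kappa=\Theta(1/d)$.

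Let $\tau$ and $\tau_s$ be the means of $|z|^2$ and $s^2$ under $\gamma$ conditioned on $\Pi_2$. Integration by parts gives $\tau_s<1$, and hence $\tau<k+1$. Compute a rational $t_*$ within $1/n$ of $\Phi^{-1}(\alpha)+\tau$. Then, uniformly on $\Pi_3$,
$$\Phi(t_*-|z|^2)-\alpha=\kappa\big(\tau-|z|^2+o(1)\big).\tag{10}$$

For an instance from Lemma 7, write $\hat t=(r^+_\alpha)^2$. A *$\zeta$-comparison* returns a true statement out of the two statements "$\hat t\le t_*+\zeta$" and "$\hat t\ge t_*-\zeta$".

**Lemma 8.** *For a suitable $\zeta=\Theta(\eta/d^2)$, the fraction of satisfying assignments can be found to within $\eta$ using $O(n)$ $\zeta$-comparisons and additional time $\operatorname{poly}(d)$.*

*Proof.* The set $\Pi_\lambda\setminus K_{S,\lambda}$ has measure $o(1)$. So (10) gives
$$H_S(\lambda,t_*)=\kappa\Big[c_0\int_{-1}^\lambda(\tau_s-s^2)e^{-s^2/2}ds+o(1)\Big]$$
with a constant $c_0>0$. The integral vanishes at $\lambda=2$ and decreases strictly on $[1,3]$. Thus $H_S(1,t_*)>0>H_S(3,t_*)$ for large $n$.

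The function $H_S$ is $O(1)$-Lipschitz in both arguments, and $2^{-d/2}=o(\zeta)$. By (9), the two possible answers of a comparison imply $H_S(\lambda,t_*)\ge-O(\zeta)$ and $H_S(\lambda,t_*)\le O(\zeta)$, respectively. After $O(n)$ bisection steps we therefore have a $\lambda_S$ with $H_S(\lambda_S,t_*)=O(\zeta)$. No cut is active for $s\ge1$, so
$$H_S(1,t_*)=-\int_{\Pi_{\lambda_S}\setminus\Pi_1}\big(\Phi(t_*-|z|^2)-\alpha\big)\,d\gamma+O(\zeta).\tag{11}$$

The integral in (11) can be computed to within $\zeta$ in time $\operatorname{poly}(d)$. Indeed, $\Phi(t)=1-e^{-t/2}\sum_{i<N'/2}(t/2)^i/i!$. Truncating the series of $e^{-|z|^2/2}$ turns the integrand, including the Gaussian density, into a polynomial in $|z|^2$ of degree $\operatorname{poly}(d)$. The domain is a product of $k$ balls and an interval. The moments of $|z|^2$ on it follow from the elementary moments of the factors by $k$ binomial convolutions.

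By Lemma 6, $\sum_S(-1)^{|S|}H_S(1,t_*)$ equals the number of solutions times
$$\omega=\int_{Q_{\mathbf v}}\big(\Phi(t_*-|z|^2)-\alpha\big)\,d\gamma=\kappa\,\big(\tau-k-1+o(1)\big)\,\gamma(Q_{\mathbf v}).$$
This number does not depend on $\mathbf v$, and $|\omega|=\Omega(2^{-n}d^{-2})$. Running the same procedure on the empty formula gives $2^n\omega$. Both sums are known to within $O(\zeta)$, so their ratio gives the desired fraction to within $O(\zeta d^2)$. ∎

*Proof of Theorem 3.* Since $\sqrt{t_*}=\Theta(d)$, solving Problem 3 with $\delta=\Theta(\zeta/d)$ gives a $\zeta$-comparison.

For Problem 4, let $\mathcal C$ be a valid output. Let $\pi$ be the posterior density and $\pi_*$ its value at $R^2=\hat t$. Then
$$\int_{\mathcal C\triangle\mathcal C^*}|\pi-\pi_*|=\int_{\mathcal C^*}(\pi-\pi_*)-\int_{\mathcal C}(\pi-\pi_*)\le\delta\,\pi_*\operatorname{Vol}\mathcal C^*\le\delta .$$
Where $|R^2-\hat t|\ge\zeta/2$, we have $|\pi-\pi_*|\ge\pi\zeta/8$. So the points of $\mathcal C\triangle\mathcal C^*$ with this property have posterior probability at most $8\delta/\zeta$.

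The set
$$E=\{\varrho: |z|\le1/2,\ |R^2-t_*|\le\zeta/2\}$$
lies in $\mathcal S^+$ and has posterior probability $\Omega(\zeta/d)$. We can sample the posterior conditioned on $E$ in time $\operatorname{poly}(d)$. Draw $z$, $R^2$ and the direction of $Y$ uniformly, and correct the density by rejection, with constant acceptance probability. It suffices to compute $\operatorname{poly}(d)$ digits. Any further digits read by the circuit can be chosen uniformly, at a cost of $o(1)$ in total variation.

Answer "$\hat t\ge t_*-\zeta$" if the sample lies in $\mathcal C$, and "$\hat t\le t_*+\zeta$" otherwise. A false answer requires a sample in $\mathcal C\triangle\mathcal C^*$ with $|R^2-\hat t|\ge\zeta/2$. This has probability $O(\delta d/\zeta^2)+o(1)$, which is below $1/10$ for a suitable $\delta=\Theta(\zeta^2/d)$.

In both cases, majority votes over $O(\log n)$ runs make all comparisons correct with probability at least $2/3$. By Lemma 8, the total time is $\operatorname{poly}(d)\,\eta^{-c}$ for Problem 3 and $\operatorname{poly}(d)\,\eta^{-2c}$ for Problem 4. The exponent of $d=O(n^w2^{wn/k})$ does not depend on $k$. Choosing $k$ large makes the factor $\operatorname{poly}(d)$ at most $O(2^{\xi n})$. ∎

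## Appendix D. Proof of Proposition 2 and of the upper bounds

Let $R$ attain its minimum $R_0$ over $\mathcal S^+$ at $\varrho_0$, and put $u=(R^2-R_0^2)/2$. This function is convex and $2^{\operatorname{poly}(L)}$-Lipschitz on $\mathcal S^+$. Contracting $\mathcal S^+$ towards $\varrho_0$ shows that $\int_{\mathcal S^+}e^{-u}\ge2^{-\operatorname{poly}(L)}$. Hence the posterior density and the Lipschitz constant of $F$ are at most $2^{\operatorname{poly}(L)}$.

**Lemma 9.** *Suppose that $\alpha\le F(r)\le\alpha+\epsilon$, with $N^2\epsilon$ below a sufficiently small constant. Then $0\le r-r_\alpha^+=O(d\epsilon)$ and*
$$\operatorname{Vol}(\mathcal E(r)\cap\mathcal S^+)\le\big(1+O(N^2\epsilon)\big)\operatorname{Vol}\mathcal C^* .$$

*Proof.* Substitute $\varrho=\varrho_0+X/\beta$. By convexity, $\beta^N\int_{\mathcal S^+}e^{-\beta u}$ is nondecreasing in $\beta$. Differentiating at $\beta=1$ gives the standard bound $\mathbb Eu\le N$. It follows that $\mathbb E(R-R_0)\le\mathbb E\sqrt{2u}\le\sqrt{2N}$.

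Let $\phi$ be either $u$ or $R-R_0$, with distribution function $F_\phi$ and $\alpha$-quantile $x_\alpha$. Let $x$ be the value of $\phi$ at $R=r$. With $b=2\mathbb E\phi/(1-\alpha)$, Markov's inequality gives $F_\phi(x_\alpha+b)\ge(1+\alpha)/2$, so $x<x_\alpha+b$. By Prékopa's theorem that marginals of log-concave functions are log-concave, $F_\phi$ is log-concave. Therefore
$$\log\Big(1+\frac\epsilon\alpha\Big)\ge\frac{x-x_\alpha}{b}\,\log\frac{1+\alpha}{2\alpha},$$
that is, $x-x_\alpha=O(\epsilon\,\mathbb E\phi)$. For $\phi=R-R_0$ this is the first claim.

Now take $\phi=u$. If $x_\alpha\ge1$, contraction towards $\varrho_0$ bounds the volume ratio by $(x/x_\alpha)^N=1+O(N^2\epsilon)$. If $x_\alpha<1$, then $x\le2$ and the density varies by a factor at most $e^2$ on $\{u\le x\}$. The ratio is then at most $1+e^2\epsilon/\alpha$. ∎

Take $\epsilon$ to be a small multiple of $\delta/N^2$. Bisection with $\operatorname{poly}(L,\log\delta^{-1})$ estimates of $F$, each to within $\epsilon/10$, finds an $r$ with $F(r)\in[\alpha+\epsilon/4,\alpha+3\epsilon/4]$. By Lemma 9, this solves Problem 3.

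Use real and imaginary parts of matrix entries as coordinates in $[-1,1]^N$. The grid cells of side $2^{-b}$ that meet the boundary of a convex subset of this cube have total volume at most $2^{\operatorname{poly}(L)-b}$. Hence testing $R\le r$ on $\operatorname{poly}(L,\log\delta^{-1})$ digits changes credibility and relative volume negligibly. This solves Problem 4. It remains to estimate $F$.

*Sampling.* We use the following form of log-concave sampling [14]. Let a convex body in $\mathbb R^N$, given by a membership test, contain a known ball of radius $2^{-b}$ and lie in a ball of radius $2^b$. Let $f$ be an efficiently computable convex $2^b$-Lipschitz function on it. Then the density proportional to $e^{-f}$ can be sampled to total variation error $\epsilon'$ in time $\operatorname{poly}(N,b,\log(1/\epsilon'))$.

This applies to the posterior, and $O(\epsilon^{-2})$ samples estimate $F(r)$. Amplitude estimation [15] finds the acceptance probability of a randomized circuit to within $\epsilon$ using $O(\epsilon^{-1})$ coherent runs. Repetition controls the failure probability of the whole bisection. This proves Proposition 2.

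*With a #P oracle.* Positivity of a rational matrix is decidable in polynomial time. Counting the points of an exponentially fine grid in $\mathcal E(1)\cap\mathcal S^+$ therefore solves Problem 1.

For Problem 3, first find $R_0^2$ to within 1 by binary search with the oracle over the same grid. This lets us evaluate $e^{-u}$ up to a common constant factor of order one. After rounding to polynomially many digits and scaling, its Riemann sums over $\mathcal S^+$ and over $\mathcal E(r)\cap\mathcal S^+$ are #P functions. By the bounds above, their ratio gives $F(r)$ to exponential precision.

The constants in Lemma 9 are polynomial in $1/\alpha$ and $1/(1-\alpha)$, so the argument also works when $\alpha$ is part of the input. This completes the proofs of Theorems 1 and 2. ∎

## Appendix E. Proof of Proposition 1

Problem 2 asks for $\varrho\in\mathcal E(1)$ and a vector $\psi$ with $\psi^\dagger\varrho\psi<0$, so it lies in $\exists\mathbb R$. By [9, Theorem 2.3], it is $\exists\mathbb R$-complete to decide whether a biquadratic form with rational coefficients takes a negative value.

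Regard such a form as a quartic $f$ on $\mathbb R^n$. Write $f(x)=B(xx^T,xx^T)$ with a rational symmetric bilinear form $B$, and choose an integer $K$ with $|B(X,Y)|\le K\|X\|\|Y\|$. Let $d=2n$. For a Hermitian $X$ with diagonal blocks $X_1,X_2$ and upper off-diagonal block $X_3$, put $M=\operatorname{Re}(X_1-X_2)$ and
$$q(X)=B(M,M)+K\big(\|\operatorname{Im}X_1\|^2+\|\operatorname{Im}X_2\|^2+2\|X_3\|^2\big).$$
Adding a multiple of $I$ to $X$ does not change $q$.

Let $X=\psi\psi^\dagger$ with $\psi=(\psi_1,\psi_2)$. The value $q(X)$ does not depend on the phases of $\psi_1$ and $\psi_2$. We may thus write $\psi_1=u_1+iu_2$ and $\psi_2=u_3+iu_4$, with real vectors $u_1\perp u_2$ and $u_3\perp u_4$. Then
$$M=u_1u_1^T+u_2u_2^T-u_3u_3^T-u_4u_4^T,$$
and the term with $K$ equals $2K\sum_{i<j}|u_i|^2|u_j|^2$. It dominates the cross terms of $B(M,M)$, so $q(\psi\psi^\dagger)\ge\sum_if(u_i)$. For real $\psi=(x,0)$ we have $q(\psi\psi^\dagger)=f(x)$. Hence $q$ is nonnegative on pure states exactly when $f$ is nonnegative.

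Define $\Sigma$ on traceless Hermitian matrices by
$$\langle X,\Sigma X\rangle=\frac{\|X\|^2-\epsilon\,q(X)}{d(d-1)}.$$
For a small $\epsilon>0$ of polynomial bit length, $\Sigma$ is positive definite with condition number at most $1+2^{-d}$. With $\theta=I/d$ and a unit vector $\psi$, we have $\|\psi\psi^\dagger-I/d\|^2=(d-1)/d$, and therefore
$$\min_{\varrho\in\mathcal E(1)}\psi^\dagger\varrho\psi=\frac1d-\sqrt{\frac1{d^2}-\frac{\epsilon\,q(\psi\psi^\dagger)}{d(d-1)}} .$$
This is negative for some $\psi$ if and only if $f$ takes a negative value. ∎
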